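# On the Exact Linear Rate of the Damped Extra-Gradient Method for Nonconvex-Nonconcave Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extra-gradient methods are a standard tool for large minimax problems, including ones that are neither convex nor concave. Hajizadeh, Lu and Grimmer studied the damped Extra-Gradient Method (EGM) with step-size $s$ on $\beta$-smooth, $\rho$-weakly-convex-weakly-concave, $\alpha$-interaction dominant objectives. Their theorem requires $\alpha\gtrsim s^2\beta^3$. We prove that for every $s<1/\beta$ the same method, suitably damped, converges linearly once $\alpha\ge 100s\rho^2/(1-s\beta)$, while $\alpha>2s\rho^2$ is necessary. On an explicit range of parameters we also determine the worst-case rate exactly: up to a constant prefactor, no objective in any dimension is slower than one two-dimensional quadratic. For small step-sizes this gives a necessary and sufficient condition for convergence.

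## 1 Introduction

Adversarial training, generative modelling and multi-agent learning lead to problems of the form

$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}L(x,y),$$

where $L$ is smooth but has no convexity or concavity. Gradient methods may cycle or diverge on such problems, so guarantees need further structure.

One useful structure is *interaction dominance*, under which the coupling of $x$ and $y$ outweighs the unfavorable curvature. Grimmer, Lu, Worah and Mirrokni [1] showed that it makes the damped Proximal Point Method (PPM) converge linearly. Hajizadeh, Lu and Grimmer [2] then considered damped EGM, which needs only two gradients per iteration. They treat it as a perturbation of PPM, and their condition $\alpha\gtrsim s^2\beta^3$ comes from the perturbation error. On the quadratic example they use to discuss tightness, however, the method only needs $\alpha\gtrsim s\rho^2$.

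We show that the quadratic gives the right answer for the whole nonlinear class. Theorem 1 matches its rate up to a lower-order term, for any $s\beta<1$ and moderate $\alpha,\rho$. Theorem 2 matches it exactly on a smaller range. The distance to the solution can increase in this regime, so both proofs track an additional quantity.

Sections 1.1 and 1.2 review earlier work and fix the setting. Section 2 contains two general lemmas, and Section 3 analyzes a single step. Section 4 states and proves the theorems and establishes their tightness.

### 1.1 Related Literature

Damped EGM is the EG+ method of Diakonikolas, Daskalakis and Jordan [3], with a general damping parameter. It is usually studied under the weak Minty condition $\langle \mathcal F(z),z-z^*\rangle\ge-\omega\|\mathcal F(z)\|^2$, where $\mathcal F=(\nabla_xL,-\nabla_yL)$. Pethick et al. [4] proved convergence for $\omega<1/(2\beta)$. The counterexamples in [4] and in Gorbunov et al. [5] show that this range cannot be enlarged for constant steps without further assumptions. Other algorithms reach $\omega<1/\beta$, namely inexact proximal iterations [6] and the optimistic gradient method [7].

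The weak Minty analyses of damped EGM rest on a decrease of the distance at every step, and they do not use $\rho$. Table 1 compares the resulting conditions. Our results also take the unmodified method past $\omega=1/(2\beta)$ when $\rho/\beta$ is small (Remark 2).

| Analysis | Interaction required | Guarantee |
|---|---|---|
| Hajizadeh–Lu–Grimmer [2] | $\alpha\gtrsim\beta$ | linear (see Remark 3) |
| Through weak Minty [4, 5] | $\alpha\gtrsim\rho$ | sublinear, as stated there |
| **This paper** | $\alpha\gtrsim\rho^2/\beta$, also necessary | linear; exact rate in the range of Theorem 2 |

*Table 1: Guarantees for damped EGM at a fixed value of $s\beta\in(0,1)$.*

We borrow three tools.

- The Lyapunov function in Section 4.2 is a regularized Nikaido–Isoda function [8]. For the undamped method it reduces to the squared gradient norm, whose decrease on monotone problems is due to Gorbunov, Loizou and Gidel [9].
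- Lemma 2.2 is a saddle-function version of known estimates for enlargements of monotone operators [10, 11].
- Summing monotonicity inequalities over past iterates with geometric weights follows the spirit of integral quadratic constraints [12].

### 1.2 Notations and Assumptions

We write $z=(x,y)$ and include the step-size in the oracle:

$$F(z)=s\,(\nabla_xL(z),\,-\nabla_yL(z)).$$

Our assumption is that of [2].

**Assumption 1.1.** For constants $\beta,\alpha,s>0$ and $0\le\rho<1/s$, the following hold everywhere.

1. $L$ is twice continuously differentiable and $\|\nabla^2L\|\le\beta$.
2. $\nabla^2_{xx}L\succeq-\rho I$ and $-\nabla^2_{yy}L\succeq-\rho I$.
3. $L$ is $\alpha$-interaction dominant:

$$\nabla^2_{xx}L+\nabla^2_{xy}L\,(s^{-1}I-\nabla^2_{yy}L)^{-1}\nabla^2_{yx}L\succeq\alpha I,$$

$$-\nabla^2_{yy}L+\nabla^2_{yx}L\,(s^{-1}I+\nabla^2_{xx}L)^{-1}\nabla^2_{xy}L\succeq\alpha I.$$

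We use the dimensionless parameters

$$t=s\beta,\qquad r=s\rho,\qquad a=s\alpha,\qquad \ell=a+r-ar,$$

$$\kappa=1+2r,\qquad D=\kappa+\ell,\qquad A=\ell-\kappa r=a(1-r)-2r^2 .$$

For a damping parameter $\lambda\in(0,1]$, define

$$R=1-2\lambda A+\lambda^2\ell D. \tag{1}$$

The map $F$ is $t$-Lipschitz, and item 2 gives

$$S(p,q):=\langle F(p)-F(q),p-q\rangle+r\|p-q\|^2\ge0 .$$

## 2 Preliminaries

The first lemma restates the strong convexity-concavity of the saddle envelope from [1].

**Lemma 2.1.** *Under Assumption 1.1, $L$ has a unique stationary point $z^*$, and for all $p,q$,*

$$\|F(p)-F(q)\|^2+(1-a)\langle F(p)-F(q),p-q\rangle\ge a\|p-q\|^2. \tag{2}$$

*Proof.* The map $I+F$ is $C^1$ and $(1-r)$-strongly monotone, so it has a $C^1$ inverse $J$. Write

$$I+\nabla F=\begin{bmatrix}P_1&B\\-B^T&P_2\end{bmatrix},\qquad P_1,P_2\succ0 .$$

The symmetric part of the inverse of this matrix is block diagonal, with blocks $(P_1+BP_2^{-1}B^T)^{-1}$ and $(P_2+B^TP_1^{-1}B)^{-1}$. By item 3 both are at most $I/(1+a)$. Integrating along a segment gives

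$$(1+a)\langle J(p')-J(q'),p'-q'\rangle\le\|p'-q'\|^2 .$$

Taking $p'=p+F(p)$ and $q'=q+F(q)$ gives (2). The same inequality shows that $I-J$ is strongly monotone. It therefore has a unique zero, and its zeros are those of $F$. ∎

From now on we translate so that $z^*=0$, and we suppose $t<1$. Then $a<1$, since otherwise (2) would give $0\le t^2+(a-1)t-a=(t-1)(t+a)$. Consequently $\max\{a,r\}\le\ell\le a+r$.

We also assume, without loss of generality, that

$$\ell\le t^2. \tag{3}$$

To see this, note that (2) implies $(1-a)\langle F(p)-F(q),p-q\rangle\ge(a-t^2)\|p-q\|^2$. If (3) fails and $a\le t^2$, we may therefore lower $r$ to $(t^2-a)/(1-a)$. If $a>t^2$, we may lower $r$ to $0$ and $a$ to $t^2$. Either change gives $\ell=t^2$.

For a function $\tilde L$ with oracle $H=(\nabla_x\tilde L,-\nabla_y\tilde L)$, the *Nikaido–Isoda function* is

$$N\big((x,y),(x',y')\big)=\tilde L(x,y')-\tilde L(x',y).$$

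It satisfies $N(p,q)=-N(q,p)$ and $\nabla_1N(p,p)=H(p)$. The function $N(\cdot,q)$ inherits the smoothness and weak convexity constants of $\tilde L$.

Let $\pi=\sum_i\pi_i\delta_{p_i}$ be a finitely supported probability measure. Put $\bar p=\sum\pi_ip_i$ and $\bar h=\sum\pi_iH(p_i)$, and define

$$C(\pi)=\sum_i\pi_i\langle H(p_i),p_i\rangle-\langle\bar h,\bar p\rangle=\sum_{i<j}\pi_i\pi_j\langle H(p_i)-H(p_j),p_i-p_j\rangle .$$

The next lemma says that $H$ nearly commutes with averaging when $C(\pi)$ is small.

**Lemma 2.2.** *Let $\tilde L$ be convex-concave and $\tau$-smooth. For any two such measures $\pi,\pi'$,*

$$\|H(\bar p)-\bar h\|^2\le2\tau C(\pi), \tag{4}$$

$$\sum_{i,j}\pi_i\pi_j'\langle H(p_i)-H(p_j'),p_i-p_j'\rangle=C(\pi)+C(\pi')+\langle\bar h-\bar h',\bar p-\bar p'\rangle . \tag{5}$$

*Every term on the left of (5) is nonnegative.*

*Proof.* Identity (5) follows by expansion, and its terms are nonnegative because $H$ is monotone. For (4), convexity of $N(\cdot,q)$ and then of $N(\cdot,p_i)$ gives

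$$N(\bar p,q)\le\sum\pi_iN(p_i,q)\le\sum\pi_i\langle H(p_i),p_i-q\rangle=C(\pi)+\langle\bar h,\bar p-q\rangle .$$

Smoothness gives $N(q,\bar p)\le\langle H(\bar p),q-\bar p\rangle+\frac\tau2\|q-\bar p\|^2$. Add the two inequalities and minimize over $q$. ∎

## 3 Damped EGM

**Algorithm 1 (Damped EGM).** Given $z_0$ and $\lambda\in(0,1]$, repeat for $k=0,1,\dots$

$$f_k=F(z_k),\qquad w_k=z_k-f_k,\qquad g_k=F(w_k),\qquad z_{k+1}=z_k-\lambda g_k .$$

Within one step we drop the index and mark the next step by a superscript $+$. The quantities

$$S_z=S(z,0),\quad S_w=S(w,0),\quad S_{zw}=S(z,w),\quad Q=\|g\|^2+(1-a)\langle g,w\rangle-a\|w\|^2$$

are nonnegative. We also define

$$X=\|f\|^2-\ell\|z\|^2,\qquad \varepsilon=\kappa f+\ell z-g .$$

All six vanish on the quadratic of Section 4.4. The next proposition shows that only $\varepsilon$ can make a step worse than it is on that quadratic.

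**Proposition 3.1.** *Suppose $\ell\le1/50$. Then $X\le Q+2S_{zw}$ and*

$$\|z^+\|^2\le R\|z\|^2+2\lambda\big(\|\varepsilon\|^2-\mathcal S\big), \tag{6}$$

*where*

$$\mathcal S=0.43\,(Q+2S_{zw})+2rS_z+\Big(\frac rD+\frac{(1-a)\lambda}2\Big)S_w .$$

*Proof.* Let $X_w=\|g\|^2-\ell\|w\|^2=Q-(1-a)S_w$. Substituting $w=z-f$ and expanding verifies three identities:

$$\begin{aligned}
\langle g,z\rangle-A\|z\|^2&=S_w-S_{zw}+2rS_z+X,\\
\|g\|^2-\ell D\|z\|^2&=X_w+\ell X-2\ell S_z,\\
DX&=X_w-2\ell S_w+2DS_{zw}-\|\varepsilon\|^2 .
\end{aligned}$$

The third gives $X\le Q+2S_{zw}$. Now subtract $\lambda/2$ times the second from the first, and eliminate $X$ using the third. With $b=(1-\lambda\ell/2)/D$,

$$\begin{aligned}
\frac{R\|z\|^2-\|z^+\|^2}{2\lambda}={}&\Big(b-\frac\lambda2\Big)Q+(1-\lambda\ell)S_{zw}+(2r+\lambda\ell)S_z\\
&+\Big(1-(1+2\ell-a)b+\frac{(1-a)\lambda}2\Big)S_w-b\|\varepsilon\|^2 .
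\end{aligned}$$

Since $0.93\le b\le1/D$ and $1+2\ell-a=D-r(1+a)$, (6) follows. ∎

When $\rho$ is comparable to $\beta$, a one-step argument is enough. The following is the argument of [4], sharpened by using weak convexity.

**Proposition 3.2.** *Let $\lambda_0=\dfrac{2(1+r)}{1+2r+t^2}-\dfrac{2r}\ell$. If $0<\lambda<\lambda_0$, then*

$$\|z^+\|^2\le\big(1-\lambda(\lambda_0-\lambda)a^2(1-t)^2\big)\|z\|^2 .$$

*Moreover, $\lambda_0>0$ if and only if $a(1-r^2)>r^2+rt^2$.*

*Proof.* Put $\gamma=(1+r)/(1+2r+t^2)\ge1/2$. Then

$$\langle g,f\rangle-\gamma\|g\|^2=(2\gamma-1)S_{zw}+\gamma\big(t^2\|f\|^2-\|f-g\|^2\big)\ge0,$$

$$\langle g,w\rangle+\frac r\ell\|g\|^2=\frac r\ell Q+\frac a\ell S_w\ge0 .$$

Adding gives $2\langle g,z\rangle\ge\lambda_0\|g\|^2$, so $\|z^+\|^2\le\|z\|^2-\lambda(\lambda_0-\lambda)\|g\|^2$. Also $0\le Q\le(\|g\|-a\|w\|)(\|g\|+\|w\|)$, whence $\|g\|\ge a\|w\|\ge a(1-t)\|z\|$. The last claim follows by clearing denominators. ∎

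## 4 Main Result

### 4.1 Convergence Result

Throughout, Assumption 1.1 holds with $s\beta<1$ and with the normalization (3). Section 4.4 gives an admissible quadratic on which $\|z_k-z^*\|^2=R^k\|z_0-z^*\|^2$. Hence no rate better than (1) is possible.

**Theorem 1.** *If $\ell\le(1-s\beta)/50$, then for every $\lambda\in(0,1]$ and $k\ge0$,*

$$\|z_k-z^*\|^2\le\frac7{1-s\beta}\Big(R+\frac{34\lambda\ell^2}{1-s\beta}\Big)^k\|z_0-z^*\|^2 .$$

**Theorem 2 (exact rate).** *Suppose that either*

- *(a) $s\beta\le1/4$ and $400\ell\le\lambda\le1$, or*
- *(b) $s\beta\le1/100$, $\alpha\le\rho/4$ and $0<\lambda\le1$.*

*Then for every $k\ge0$,*

$$\|z_k-z^*\|^2\le3R^k\|z_0-z^*\|^2 .$$

**Corollary 1.** *If $\alpha\ge100s\rho^2/(1-s\beta)$, damped EGM converges linearly for all sufficiently small $\lambda$. If $\alpha\le2s\rho^2/(1-s\rho)$, there is an admissible objective on which it diverges for every $\lambda$.*

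**Corollary 2.** *Let $s\beta\le1/100$ and $\lambda\in(0,1]$. Damped EGM converges on every admissible objective from every starting point if and only if $\lambda<2A/(\ell D)$. The convergence is then linear.*

**Remark 1 (optimal damping).** When $A>0$, the factor $R$ is minimized at $\lambda^*=A/(\ell D)$, where it equals $1-A^2/(\ell D)$. Whenever Theorem 2 applies at $\lambda^*$, this is exactly the best worst-case rate over all damping parameters.

For any fixed $s\beta<1$, Theorem 1 gives the same value of $1-R$ to leading order as $\ell^2/a\to0$. Reducing the squared distance by a small factor $\epsilon$ then takes about

$$\frac{\alpha+\rho}{s\alpha^2}\log\frac1\epsilon$$

iterations. The bound stated in [2] gives at best order $(s\alpha)^{-2}\log(1/\epsilon)$.

**Remark 2 (the weak Minty threshold).** Add a decoupled term $\frac\beta2(x'^2-y'^2)$ to the quadratic of Section 4.4. The result is admissible, has smoothness constant exactly $\beta$, and has weak Minty constant $\omega=sr/\ell$. Take $a=r^{3/2}$ and let $r\to0$. Corollary 1 applies to the entire class, and $\omega\beta\to s\beta$, which may be arbitrarily close to $1$. Thus the guarantee covers classes that the condition $\omega<1/(2\beta)$ of [4, 5] excludes for every choice of step-sizes.

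**Remark 3 (the statement in [2]).** Theorem 1 of the arXiv version of [2] asserts convergence for small $\lambda$ whenever $2a/(1+a)>t^3$. This fails for $t$ near $1$. Take $r=1/2$, $a=4/5$ and $t^2=\ell=9/10$. Then $t^3<8/9=2a/(1+a)$, but $A=-1/10$, so the quadratic of Section 4.4 diverges for every $\lambda>0$. Our proofs do not use that theorem.

### 4.2 Proof of Theorem 1

For fixed $k$, both sides of the claim are continuous in $\lambda$, so we may assume $c:=1-\lambda>0$. Let $N$ be the Nikaido–Isoda function of $sL$, and define

$$\Psi(z)=\max_v\Big\{\frac1cN(z,z-cv)-\frac12\|v\|^2\Big\}.$$

The maximand is $(1-r)$-strongly concave, and at $v=0$ it has value $0$ and gradient $f$. Its maximizer $v$ therefore satisfies

$$v=\nabla_1N(z-cv,z),\qquad \frac{1-r}2\|v\|^2\le\Psi(z)\le\frac{\|f\|^2}{2(1-r)}. \tag{7}$$

**Lemma 4.1.** *If $r\le(1-t)/50$, then*

$$\Psi(z^+)\le(1+4.3\lambda r)\Psi(z)-0.24\lambda(1-t)\|f-g\|^2 .$$

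*Proof.* Let $\phi$ be $N$ with its second argument fixed. Since $t+r\le1-r$, the function $\phi+\frac r2\|\cdot\|^2$ is convex and $(1-r)$-smooth. Hence

$$\phi(p')\ge\phi(p)+\langle\nabla\phi(p),p'-p\rangle-\tfrac r2\|p'-p\|^2, \tag{8}$$

$$\phi(p')\ge\phi(p)+\langle\nabla\phi(p),p'-p\rangle+\tfrac12\|\nabla\phi(p')-\nabla\phi(p)\|^2-r\|p'-p\|^2. \tag{9}$$

Inequality (9) combines the usual lower bound for smooth convex functions with $\|u\|^2\le\|u+ru'\|^2/(1-r)+r\|u'\|^2$.

Let $v,v^+$ be the maximizers at $z,z^+$, and put

$$p=z-cv,\qquad q=z^+-cv^+,\qquad d=g-v^+,\qquad e=q-w,\qquad \bar v=z-q .$$

Then $\bar v=v^++\lambda d=f-e$ and $f-g=e-cd$.

First take $\phi=N(\cdot,z)$ with base point $p$. Add (8) at $q$ to $\lambda/c$ times (9) at $z$. This gives

$$N(q,z)\ge-\Psi(z)+\tfrac12\|v-\bar v\|^2-\tfrac12\|\bar v\|^2+\tfrac\lambda{2c}\|f-v\|^2-\tfrac r2\|\bar v-cv\|^2-r\lambda c\|v\|^2 .$$

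The last two terms sum to at least $-r\|v-\bar v\|^2-r\lambda\|v\|^2$. Also $\|v-\bar v\|^2+\frac\lambda c\|f-v\|^2\ge\lambda\|e\|^2$. Therefore

$$N(q,z)\ge-\Psi(z)-\tfrac12\|\bar v\|^2+\tfrac{(1-2r)\lambda}2\|e\|^2-r\lambda\|v\|^2. \tag{10}$$

Next take $\phi=N(\cdot,q)$ with base point $z^+$, and let $G=\nabla\phi(z^+)$. Add (8) at $z$ to $\lambda/c$ times (9) at $q$. Using $\|g\|^2\le2\|d\|^2+2\|v^+\|^2$, we get

$$N(z,q)\ge\Psi(z^+)+\tfrac12\|v^+\|^2+\lambda\langle G,d\rangle+\tfrac\lambda{2c}\|G-F(q)\|^2-r\lambda\big(\|d\|^2+\|v^+\|^2\big). \tag{11}$$

We have $G-v^+=(G-F(q))+(F(q)-F(w))+d$. Young's inequality and Lipschitz continuity then give

$$\langle G-v^+,d\rangle+\tfrac1{2c}\|G-F(q)\|^2-\tfrac\lambda2\|d\|^2\ge\tfrac12\|d\|^2-t\|d\|\|e\| .$$

The left sides of (10) and (11) sum to zero, so

$$\Psi(z^+)-\Psi(z)\le-\tfrac{\lambda(1-t-2r)}2\big(\|d\|^2+\|e\|^2\big)+r\lambda\big(\|v\|^2+\|v^+\|^2\big).$$

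Here $\|d\|^2+\|e\|^2\ge\frac12\|f-g\|^2$ and $1-t-2r\ge0.96(1-t)$. By (7), the last term is at most $\lambda j(\Psi(z)+\Psi(z^+))$, where $j=2r/(1-r)$. The lemma follows from

$$\frac{1+\lambda j}{1-\lambda j}\le1+\frac{4\lambda r}{1-3r}\le1+4.3\lambda r. \qquad ∎$$

*Proof of Theorem 1.* We have $\varepsilon=(f-g)+(2rf+\ell z)$ and

$$\|2rf+\ell z\|^2=4r^2X+4r\ell S_z+\ell^2\|z\|^2 .$$

Insert $\|\varepsilon\|^2\le\frac32\|f-g\|^2+3\|2rf+\ell z\|^2$ into (6). Write $X_+=\max\{X,0\}\le Q+2S_{zw}$. Since $12r^2\le0.005$ and $12r\ell\le2r$,

$$\|z^+\|^2\le(R+6\lambda\ell^2)\|z\|^2+3\lambda\|f-g\|^2-0.85\lambda X_+ .$$

Set $V=\|z\|^2+\mu\Psi(z)$ with $\mu=12.5/(1-t)$. Lemma 4.1 cancels the term in $\|f-g\|^2$. Because $A\le\ell-r$ and $r\le\ell$, we also have $1+4.3\lambda r\le R+4.3\lambda\ell$. Thus

$$V^+\le RV+6\lambda\ell^2\|z\|^2+4.3\lambda\ell\mu\Psi(z)-0.85\lambda X_+ .$$

By (7),

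$$4.3\,\ell\mu\Psi(z)\le\frac{28\ell}{1-t}\big(\ell\|z\|^2+X_+\big),\qquad\text{and}\qquad \frac{28\ell}{1-t}\le0.56 .$$

Hence $V^+\le\big(R+34\lambda\ell^2/(1-t)\big)V$. Finally, (7) gives $\|z\|^2\le V\le7\|z\|^2/(1-t)$. ∎

### 4.3 Proof of Theorem 2

By (6), it suffices to bound $\|\varepsilon\|^2$ by $\mathcal S$ on a weighted average along the trajectory. We do so by writing each iterate as a convex combination of auxiliary points and applying Lemma 2.2.

In both cases $\ell\le1/400$. In case (b), (3) gives $\ell\le10^{-4}$, and we may assume $\lambda<400\ell\le0.04$, since otherwise (a) applies. In this proof, let

$$c=\max\{\lambda,1/D\}\ \text{ in case (a)},\qquad c=1/2\ \text{ in case (b)},$$

$$\theta=\lambda/c\in(0,1],\qquad \Omega=\ell D,\qquad \nu=2A-\lambda\Omega,\qquad \chi=1-c\nu .$$

Then $R=1-\lambda\nu$ and $R-1+\theta=\theta\chi$. From $-2r^2\le A\le\ell$ we get $|\nu|\le2\ell$, so $R,\chi\in[1-2\ell,1+2\ell]$.

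The map $H=\kappa(F+rI)$ is the oracle of a convex-concave function that is $\tau$-smooth, with $\tau=\kappa(t+r)$. It satisfies

$$H(0)=0,\qquad \langle H(p)-H(q),p-q\rangle=\kappa S(p,q),\qquad H(z)+Az=g+\varepsilon .$$

Fix $K\ge1$. For a sequence $Z_k$, write $\Sigma[Z]=\sum_{k<K}R^{-k-1}Z_k$. Then $\Sigma[Z^+-RZ]=R^{-K}Z_K-Z_0$.

**Step 1: the iterate as an average.** Define

$$u_k=z_k-cg_k,\qquad \pi_0=\delta_{z_0},\qquad \pi_{k+1}=(1-\theta)\pi_k+\theta\delta_{u_k}.$$

The mean of $\pi_k$ is $z_k$. Let $h_k$ and $P_k$ be the means of $H(p)$ and $\langle H(p),p\rangle$ under $\pi_k$. Then $P_k\ge0$ and $C_k:=C(\pi_k)=P_k-\langle h_k,z_k\rangle\ge0$. Put

$$Y=\frac{h-H(u)}c,\qquad T=\langle Y,g\rangle,\qquad U=\langle H(u),u\rangle,\qquad \varphi=H(z)-h .$$

These quantities obey

$$h^+=h-\lambda Y,\qquad P^+=(1-\theta)P+\theta U,\qquad C^+=(1-\theta)(C+\theta c^2T).$$

Let $C_0'=0$ and $C'_{k+1}=C_k+\theta c^2T_k$. Applying (5) to $\pi_k$ and $\delta_{u_k}$ gives $C_k+c^2T_k\ge0$. Hence $C_k'\ge0$ and $C_k=(1-\theta)C_k'\le C_k'$. Summing $\theta c^2T_k=C'_{k+1}-(1-\theta)C'_k$ and using (4), we obtain

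$$\Sigma[T]\ge\frac\chi{c^2}\Sigma[C]\ge\frac\chi{2\tau c^2}\Sigma\big[\|\varphi\|^2\big]. \tag{12}$$

The recursion for $P$ gives $\Sigma[P^+]\le\frac{1-\theta}R(P_0+\Sigma[P^+])+\theta\Sigma[U]$. Therefore

$$\Sigma[\langle h^+,z^+\rangle]\le\Sigma[P^+]\le\frac{P_0}{\theta\chi}+\frac R\chi\Sigma[U]. \tag{13}$$

**Step 2: a telescoping identity.** Define

$$W=\|h+Az\|^2-\Omega\|z\|^2,\qquad e_1=h+Az-g,\qquad e_2=Y-Ag+\Omega z .$$

Then

$$\frac{W^+-RW}{2\lambda}=-RT+\Omega\langle h^+,z^+\rangle-\langle e_1,e_2\rangle+\frac\nu2\|e_1\|^2+\frac\lambda2\|e_2\|^2. \tag{14}$$

Indeed, as quadratic forms in $(h,Y,z,g)$, both sides expand to

$$\frac\nu2W-\langle h+Az,Y+Ag\rangle+\Omega\langle z,g\rangle+\frac\lambda2\big(\|Y+Ag\|^2-\Omega\|g\|^2\big).$$

Combining (12)–(14) gives

$$\frac{R^{-K}W_K-W_0}{2\lambda}\le\frac{\Omega P_0}{\theta\chi}+\Sigma[\Gamma], \tag{15}$$

where

$$\Gamma=-\frac{R\chi}{2\tau c^2}\|\varphi\|^2+\frac{RD}\chi\,\ell U-\langle e_1,e_2\rangle+\frac\nu2\|e_1\|^2+\frac\lambda2\|e_2\|^2 .$$

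If $\theta=1$, then $\varphi=0$ and $T\ge0$. In that case we can skip (12), and (15) holds with $\Gamma-RT$ in place of $\Gamma$.

**Step 3: comparing $u$ with $z$, $w$ and $0$.** The definition of $\varepsilon$ gives the first equality below, and the second defines $\xi$:

$$u=(1-cD)z+c\kappa w+c\varepsilon,\qquad H(u)=(1-cD)H(z)+c\kappa H(w)+c\xi .$$

Substituting $H(z)=g+\varepsilon-Az$ and $\kappa w=Dz-g-\varepsilon$ shows that

$$DH(z)-\kappa H(w)=Ag-\Omega z+(D+r\kappa)\varepsilon .$$

Consequently,

$$e_1=\varepsilon-\varphi,\qquad e_2=(D+r\kappa)\varepsilon-\xi-\varphi/c. \tag{16}$$

We claim that, for a number $B\ge0$ specified below,

$$\|\xi\|\le\tau\|\varepsilon\|+\sqrt{2\tau B/c},\qquad \ell U\le B+c\|\xi\|\|\varepsilon\|. \tag{17}$$

If $cD\le1$, take $\pi=\delta_u$ and $\pi'=(1-cD)\delta_z+c\kappa\delta_w+c\ell\delta_0$. Their means differ by $c\varepsilon$, and their means of $H$ differ by $c\xi$. The first bound in (17) follows from (4) and Lipschitz continuity. The second follows from (5) by keeping only the pair $(u,0)$. Here

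$$B=C(\pi')/c=\kappa^2(1-cD)S_{zw}+\kappa\ell(1-cD)S_z+c\kappa^2\ell S_w. \tag{18}$$

If $cD>1$, then $c=\lambda$ and $\theta=1$. Take instead

$$\pi=\frac{\delta_u+(cD-1)\delta_z}{cD},\qquad \pi'=\frac{\kappa\delta_w+\ell\delta_0}D .$$

The two differences of means are now $\varepsilon/D$ and $\xi/D$. Moreover $D^2C(\pi)=(cD-1)T$ and $D^2C(\pi')=\kappa^2\ell S_w$. The same argument, with $c\le1$, proves (17) for

$$B=\Big(\sqrt{(cD-1)T}+\sqrt{\kappa^2\ell S_w}\Big)^2\le10(D-1)T+\tfrac{10}9\kappa^2\ell S_w. \tag{19}$$

**Step 4: bounding $\Gamma$.** Write $E=\|\varepsilon\|$.

*Case (a).* Here

$$D\le1.0075,\qquad \tau\le0.254,\qquad \frac{R\chi}{2\tau c^2}\ge1.94,\qquad \frac{RD}\chi\le1.02 .$$

By (17), $\|\xi\|+r\kappa E\le\zeta:=0.26E+0.72\sqrt B$. Since either $c=1/D$ or $\varphi=0$, (16) gives $e_2-e_1=(D-1)e_1+r\kappa\varepsilon-\xi$. By convexity of the squared norm,

$$\|e_2-e_1\|^2\le(D-1)\|e_1\|^2+\frac{\zeta^2}{2-D}.$$

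As $\lambda\le1$, the last three terms of $\Gamma$ sum to at most

$$\tfrac12\|e_2-e_1\|^2-\tfrac{1-2\ell}2\|e_1\|^2\le-0.493\|e_1\|^2+0.51\zeta^2 .$$

Since $\varepsilon=e_1+\varphi$, Cauchy–Schwarz gives $0.493\|e_1\|^2+1.94\|\varphi\|^2\ge0.39E^2$. Hence

$$\begin{aligned}
\Gamma&\le-0.39E^2+0.51\zeta^2+1.02(B+\zeta E)\\
&\le-0.09E^2+0.93E\sqrt B+1.3B\\
&\le-0.04E^2+5.7B .
\end{aligned}$$

If $cD=1$, (18) gives $5.7B\le6.4\ell S_w$. If $cD>1$, (19) gives $5.7B-RT\le6.4\ell S_w$. Also $\lambda\ge400\ell$ implies $\mathcal S\ge160\ell S_w$. So, with $\mu=25$,

$$\mu\Gamma\le\mathcal S-E^2, \tag{20}$$

where $\Gamma$ is replaced by $\Gamma-RT$ when $cD>1$.

*Case (b).* Here

$$\tau\le0.01011,\qquad \frac{R\chi}{2\tau c^2}\ge190,\qquad \frac{RD}\chi\le1.01 .$$

By (16) and (17), $e_2=\varepsilon-2\varphi-\xi'$, where both $\|\xi\|$ and $\|\xi'\|$ are at most $\zeta:=0.011E+0.202\sqrt B$. We use the estimates

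$$\begin{aligned}
-\langle e_1,e_2\rangle&\le-E^2+E\zeta+\|\varphi\|(3E+\zeta)-2\|\varphi\|^2,\\
\tfrac\lambda2\|e_2\|^2&\le0.06\big(E^2+4\|\varphi\|^2+\zeta^2\big),\\
\tfrac\nu2\|e_1\|^2&\le0.0002\big(E^2+\|\varphi\|^2\big),\\
\|\varphi\|(3E+\zeta)-190\|\varphi\|^2&\le(E^2+\zeta^2)/76 .
\end{aligned}$$

Together with (17), they give

$$\begin{aligned}
\Gamma&\le-0.92E^2+1.51E\zeta+0.08\zeta^2+1.01B\\
&\le-0.9E^2+0.31E\sqrt B+1.02B\\
&\le-0.8E^2+1.27B .
\end{aligned}$$

The hypothesis $a\le r/4$ implies $r\ge0.8\ell$. By (18),

$$\mathcal S\ge\frac{0.8}D(S_{zw}+\ell S_z+\ell S_w)\ge\frac{1.6}{D\kappa^2}B\ge1.59B .$$

Thus (20) holds with $\mu=5/4$.

**Step 5: conclusion.** Summing (6) gives $R^{-K}\|z_K\|^2-\|z_0\|^2\le2\lambda\Sigma[E^2-\mathcal S]$. Add $2\lambda\mu$ times (15) and apply (20):

$$R^{-K}\big(\|z_K\|^2+\mu W_K\big)\le\|z_0\|^2+\mu W_0+\frac{2\mu c\Omega}\chi P_0 .$$

We have $\mu\Omega\le0.063$ and

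$$W_K\ge-\Omega\|z_K\|^2,\qquad W_0\le(\kappa t+\ell)^2\|z_0\|^2\le0.065\|z_0\|^2,\qquad P_0\le\tau\|z_0\|^2 .$$

Therefore $0.93\|z_K\|^2\le2.7R^K\|z_0\|^2$, which proves the theorem. ∎

### 4.4 Tightness of the Rate and of the Interaction Threshold

Consider the quadratic used in [1, 2], with its coupling chosen as follows:

$$sL(x,y)=-\frac r2x^2+\sqrt{\ell-r^2}\;xy+\frac r2y^2. \tag{21}$$

The Hessian of $sL$ has norm $\sqrt\ell\le t$. Both dominance conditions hold with equality, because $-r+(\ell-r^2)/(1-r)=a$. So (21) is admissible.

Identify $\mathbb R^2$ with $\mathbb C$. Then $F$ is multiplication by $\sigma=-r-i\sqrt{\ell-r^2}$, and one step of Algorithm 1 is multiplication by $1-\lambda\sigma(1-\sigma)$. Since $\operatorname{Re}\sigma(1-\sigma)=A$ and $|\sigma(1-\sigma)|^2=\ell D$,

$$\|z_k\|^2=R^k\|z_0\|^2. \tag{22}$$

*Proof of Corollary 1.* If $a(1-r)\le2r^2$, then $A\le0$ and $R>1$, so (22) gives divergence. Now assume $a\ge100r^2/(1-t)$.

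Suppose first that $r\le(1-t)/100$. Lower $a$ to $\min\{a,(1-t)/100\}$, which preserves the assumption. Then $\ell\le(1-t)/50$ and

$$\frac{17\ell^2}{1-t}\le\frac{34(a^2+r^2)}{1-t}\le0.68a<0.97a\le A .$$

The factor in Theorem 1 is therefore below one for small $\lambda$.

If instead $r>(1-t)/100$, then

$$a(1-r^2)-r^2\ge r^2\Big(\frac{100}{1-t}-2\Big)>r\Big(1-\frac{1-t}{50}\Big)\ge rt^2,$$

and Proposition 3.2 applies. ∎

*Proof of Corollary 2.* The stated condition is $R<1$, which is necessary by (22). By Theorem 2 it is sufficient unless $a>r/4$ and $\lambda<400\ell$. In that remaining case $\ell\le10^{-4}$, $\lambda\le0.04$ and $a\ge\ell/5$. Hence

$$2A\ge0.38\ell>\lambda\ell D+\frac{34\ell^2}{1-t},$$

and Theorem 1 gives linear convergence. ∎

**Some restrictions are unavoidable.** If $\alpha\le1/s\le\beta$, then $L=(x^2-y^2)/(2s)$ satisfies Assumption 1.1 and the iterates never move. This explains the requirement $s\beta<1$. Theorem 2 also needs some condition on $\lambda$ or on $\alpha/\rho$. For $r=0$, the oracle $F=aI$ has factor $(1-\lambda a(1-a))^2$, which exceeds $R$ for small $\lambda$.

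**The distance need not decrease.** Fix $t<1$, let $r$ be small, and put $a=r^{3/2}$ and $\eta=t/2$. Consider

$$sL=-\frac r2x_1^2+\frac\eta2x_2^2+(\gamma x_1+\eta x_2)y,\qquad \gamma^2=(r+a)\Big(1+\frac{\eta^2}{\eta-a}\Big).$$

Write $M=\operatorname{diag}(-r,\eta)$ and $v=(\gamma,\eta)^T$. The matrix $M+vv^T-aI$ has zero determinant and a positive diagonal entry, so dominance holds in $x$. Dominance in $y$ follows from $\eta^2/(1+\eta)\ge a$. As $r\to0$, the Hessian norm of $sL$ tends to $(1+\sqrt5)t/4<t$. Thus Theorem 1 gives linear convergence for small $r$ and $\lambda$.

At a point $z=(x,0)$, however, $\langle g,z\rangle=x^T(M-M^2+vv^T)x$. This matrix has determinant $-r\eta^3+o(r)<0$. Hence some starting point has $\|z_1\|>\|z_0\|$ for every $\lambda>0$. No argument that makes the distance decrease at every step can therefore reach the threshold of Corollary 1.

## 5 Conclusion

For any fixed $s\beta<1$, damped EGM needs interaction of order $s\rho^2$, both on quadratics and on general smooth objectives. In the range of Theorem 2, the quadratic (21) attains the exact worst-case rate. The numerical constants have not been optimized. We leave open the largest value of $s\beta$ for which this exactness persists, and whether the factor $1/(1-s\beta)$ in Corollary 1 is needed.
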